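# Optimal Error and Round Complexity of Heterogeneous Federated SARSA

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated SARSA, $N$ agents learn together while each follows one trajectory of length $T$ in its own Markov decision process. Zhang, Wang, Mitra, and Anderson (2024) proved a linear speedup for this problem. Their bound needs about $\sqrt{NT}$ communication rounds and stalls at a floor of order $\epsilon^2$, where $\epsilon$ is the heterogeneity level. Under the same assumptions, and without knowing $\epsilon$, we estimate every agent's own fixed point in $M$ rounds with mean squared error
$$O\Big(\frac1{NT}+\min\Big\{\epsilon^2,\frac{\log N}{T}\Big\}\Big)+\widetilde O\big(T^{-M-1}\big).$$
The floor disappears, and one round gives a linear speedup for $N$ up to nearly $T$. The method takes occasional probing actions; a strictly on-policy version needs $\lceil\log_4N\rceil$ rounds. We also prove lower bounds for all algorithms, even with unlimited messages. The first two terms are optimal up to constants when $\epsilon$ is unknown, and the third is optimal up to logarithms. Finally, learning one common fixed point at the rate $1/(NT)$ takes $\log(NT)$ rounds, up to a $\log\log(NT)$ factor.

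## 1 Introduction

Federated reinforcement learning (FRL) lets agents in related environments pool their experience through a server. For on-policy control with linear function approximation, the basic guarantee is due to Zhang et al. (2024). With synchronization every $K$ steps, their main theorem bounds the mean squared distance from the output of FedSARSA to each agent's fixed point by
$$O\Big(\frac{H^2\tau}{w^2NT}+\frac{H^2(K^2+\tau^5)}{w^4T^2}+\frac{\Lambda^2}{w^2}\Big).\tag{1}$$
Here $H$ is the problem scale, $w$ is a stability constant, $\tau$ is a mixing time of order $\log T$, and $\Lambda$ measures heterogeneity. The first term dominates the second only if there are about $\sqrt{NT}$ rounds or more. The third term never vanishes. There are three obstacles to doing better.

- *Unknown heterogeneity.* No common parameter can converge to several different fixed points. Each agent must therefore decide from data how far to trust the others.
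- *A nonsmooth equation.* One-shot averaging works for policy evaluation because the equation is linear. The SARSA equation is only Lipschitz, so local solutions can share a bias that averaging does not remove.
- *Parameter-dependent data.* Standard variance reduction evaluates two parameters on the same sample. In SARSA, two parameters induce different sampling distributions, and the agent cannot reset its trajectory.

This leads to the question:

> *How accurately can heterogeneous agents learn their own SARSA fixed points with a given number of rounds?*

We determine the answer as a function of $N$, $T$, the heterogeneity, and the number of rounds, up to logarithms in the term that depends on the rounds.

| Work | Policy improvement | Limit point | Rounds for linear speedup |
|---|---|---|---|
| Zhang et al. (2024) | yes | within $O(\Lambda/w)$ of own | about $\sqrt{NT}$ |
| Mangold et al. (2025) | yes | common | grows with $T$ |
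| Zhang and Azizan (2025) | no | own | every step |
| Labbi et al. (2026) | no | own | every step |
| Theorem 1 | yes | common | $\lceil\log_2(NT)\rceil$ |
| Corollary 2.1 (on-policy) | yes | own | $\lceil\log_4N\rceil$ |
| Corollary 2.2 (probing) | yes | own | 1, if $N\le T/\mathrm{polylog}\,T$ |

*Table 1: Comparison of finite-time guarantees, with problem constants fixed.*

Our contributions are as follows.

- *Exact personalization with few rounds.* A new variant, AnchorSARSA, removes the floor from (1) and the logarithm from its leading term. One round is enough (Theorem 2). The key step estimates the difference of two mean semi-gradients along a single trajectory, with noise proportional to the distance between the parameters.
- *A common policy with no residual terms.* The fixed point of the averaged equation can be learned with no heterogeneity term and no higher-order term in the error (Theorem 1).
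- *Matching lower bounds.* Each term in our bounds is necessary (Theorem 3). To our knowledge, these are the first round lower bounds for federated SARSA.

## 2 Related Work

**Federated reinforcement learning.** After Zhang et al. (2024), the closest work is Mangold et al. (2025). They show that FedSARSA, with policies frozen between rounds, approaches the root of the averaged equation. Their bound has a heterogeneity term from local steps, and its speedup holds up to higher-order Markovian terms. It does not give convergence to each agent's own fixed point.

For fixed sampling distributions, Mangold et al. (2024) and Zhu et al. (2025) remove client drift with correction terms. The latter ask how much communication an optimal speedup requires. One-shot averaging suffices for policy evaluation (Liu and Olshevsky, 2023; Tian et al., 2024). Batching gives polylogarithmic communication for tabular Q-learning with a generative model (Salgia and Chi, 2024; Maity et al., 2026).

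**Personalization.** Zhang and Azizan (2025) and Labbi et al. (2026) combine personalization with speedup for linear equations, communicating at every step. The former uses density ratios between environments, which are not available here. Our final step is a limited-translation rule (Efron and Morris, 1972), as used in multi-task learning by Duan and Wang (2023).

**SARSA with linear function approximation.** Smallness conditions on the policy improvement operator, and freezing the policy between improvements, go back to Perkins and Precup (2002) and Zou et al. (2019).

**Techniques.** Correcting a global gradient with local differences is the idea behind SVRG (Johnson and Zhang, 2013), DANE (Shamir et al., 2014), and the method of Jordan et al. (2019). The last two need about $\log N/\log T$ rounds for smooth losses with a fixed data distribution. Our probe is a finite-difference form of measure-valued differentiation (Pflug, 1996; Heidergott and Vázquez-Abad, 2008).

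The round lower bounds adapt the chain constructions of Arjevani and Shamir (2015) and Woodworth et al. (2021). Tao et al. (2019) prove round lower bounds for bandits. The cost of adaptation follows the argument of Brown and Low (1996).

## 3 Preliminaries

### 3.1 Federated Learning

Each of $N\ge2$ agents takes at most $T\ge4$ steps along one trajectory. Transitions are conditionally independent across agents. A *round* consists of one upload from every agent followed by one broadcast.

In the lower bounds, a round may reveal all histories to everyone, and actions may be chosen arbitrarily. The time of a round may depend on anything shared at earlier rounds.

### 3.2 Markov Decision Process and Environmental Heterogeneity

Agent $i$ acts in the MDP $(\mathcal S,\mathcal A,r^{(i)},P^{(i)},\gamma)$, with standard Borel spaces, rewards in $[0,R]$, and $\gamma\in(0,1)$. We write $\|\cdot\|_{\rm TV}$ for the total mass of the variation of a signed measure. Set
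$$\epsilon_p=\max_{i,j}\sup_{s,a}\|P_a^{(i)}(s,\cdot)-P_a^{(j)}(s,\cdot)\|_{\rm TV},\qquad \epsilon_r=\max_{i,j}\|r^{(i)}-r^{(j)}\|_\infty/R.$$
Let $\Theta\subset\mathbb R^d$ be the closed Euclidean ball of radius $G$ about the origin. A known policy improvement operator maps $\theta\in\Theta$ to a policy $\pi_\theta$. The resulting state kernel of agent $i$ is $P_\theta^{(i)}$.

**Assumption 1 (Uniform ergodicity).** There are $m\ge1$, $\rho\in(0,1)$, and stationary laws $\eta_\theta^{(i)}$ with $\|(P_\theta^{(i)})^t(s,\cdot)-\eta_\theta^{(i)}\|_{\rm TV}\le m\rho^t$ for all $i,\theta,s,t$.

Define $\sigma=2+\sum_{t\ge0}\min\{1,m\rho^t\}$.

### 3.3 Linear Function Approximation and the Projected Bellman Equation

The features satisfy $\|\phi(s,a)\|\le1$. For an observation $O=(s,a,s',a')$, put
$$A(O)=\phi(s,a)\big(\gamma\phi(s',a')-\phi(s,a)\big)^\top,\qquad g^{(i)}(\theta;O)=A(O)\theta+\phi(s,a)r^{(i)}(s,a).$$
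On $\Theta$, this semi-gradient has norm at most $H:=R+(1+\gamma)G$. Set $\Lambda=R\epsilon_r+H\sigma\epsilon_p$.

Let $\varphi_\theta^{(i)}$ be the stationary law of $O$ under $\pi_\theta$. Write $\bar A_\theta^{(i)}$ and $\bar g^{(i)}(\theta)$ for the means of $A$ and $g^{(i)}(\theta;\cdot)$ under this law. The projected Bellman equation is $\bar g^{(i)}(\theta)=0$.

**Assumption 2 (Stability).** Each $\bar g^{(i)}$ has a zero $\theta_*^{(i)}\in\Theta$. For some $w>0$, we have $x^\top\bar A^{(i)}_{\theta_*^{(i)}}x\le-2w\|x\|^2$ for all $i$ and $x$.

**Assumption 3 (Lipschitz improvement).** For all $s$ and $\theta,\theta'\in\Theta$, we have $\|\pi_\theta(\cdot|s)-\pi_{\theta'}(\cdot|s)\|_{\rm TV}\le L\|\theta-\theta'\|$, where $L\le w/(3H\sigma)$.

The assumptions of Zhang et al. (2024) imply these, with the same $\sigma$ and $w$ and with $G$ equal to their projection radius. Indeed, they require $L\le w/(H'\sigma)$, where their scale constant satisfies $H'\ge R+(1+\gamma)(4G+2R)\ge3H$.

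## 4 Algorithm

Set
$$J=\lceil\log_2(NT)\rceil,\qquad \tau=\lfloor2\sigma\rfloor J,\qquad h=\tau+2,\qquad \nu=\frac{\sigma}{w^2T}.$$

**Batches.** A *batch of length $n$ at $\theta$* follows $\pi_\theta$ for $n$ steps, producing observations $O_0,\dots,O_{n-2}$. Batch averages use $O_\tau,\dots,O_{n-2}$.

The *$(n,k)$-schedule* divides a budget $n$ into pieces of lengths
$$n_l=\big\lfloor n/(3\omega_l^2)\big\rfloor,\qquad \omega_l=\min\{k+1-l,\sqrt k\},\qquad l=1,\dots,k.$$
The pieces fit because $\sum_l\omega_l^{-2}\le\pi^2/6+1<3$.

**Local update.** For a nonempty group $I\subseteq[N]$, the routine $\mathrm{Solve}(I)$ has two steps.

1. Every agent in $I$ runs a batch of length $\lfloor T/4\rfloor$ at $0$. Let $\hat A^I$ be the mean of their batch averages of $A$. Define
$$U^I(\theta,v)=\Pi_\Theta\big(\theta-(\hat A^I)^{-1}v\big),$$
where $\Pi_\Theta$ is Euclidean projection. If $\hat A^I$ is singular, set $U^I(\theta,v)=\theta$.
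2. Start from $\theta=0$. For each piece of the $(T/4,J)$-schedule, every $j\in I$ runs a batch at $\theta$ and averages $g^{(j)}(\theta;\cdot)$. With $v$ the mean of these averages, set $\theta\leftarrow U^I(\theta,v)$. Return the last $\theta$.

For $I=\{i\}$ there is no communication. For $I=[N]$ there are $J$ rounds, since the matrices can accompany the first semi-gradients.

**Probing.** A *probe from $\vartheta$ to $\theta$* uses two blocks of $h$ steps. The first block follows $\pi_\vartheta$ and ends with an observation $O$.

For the second block, draw $t$ uniformly from $\{0,\dots,h-1\}$. Follow $\pi_\vartheta$ before step $t$ and $\pi_\theta$ after it. At step $t$, in state $s$, put $\Delta=\pi_\theta(\cdot|s)-\pi_\vartheta(\cdot|s)$ and take
$$a\sim\frac{|\Delta|}{\|\Delta\|_{\rm TV}},\qquad W=\|\Delta\|_{\rm TV}\,\frac{d\Delta}{d|\Delta|}(a).$$
The last factor is the sign of $\Delta$ at $a$. If $\Delta=0$, follow $\pi_\vartheta$ and set $W=0$. With $O'$ the last observation of this block, agent $i$ records
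$$Z=A(O)(\theta-\vartheta)+hW\,g^{(i)}(\theta;O').$$

**Server side aggregation.** In each round, every agent reports its current parameter, called its *anchor*, and a semi-gradient measured there.

> **Algorithm 1: AnchorSARSA with $M$ rounds**
>
> 1. Each agent computes $\theta_0^{(i)}=\mathrm{Solve}(\{i\})$.
> 2. For $k=1,\dots,M$:
>    - Agent $j$ runs a batch at $\vartheta_j=\theta_{k-1}^{(j)}$, using piece $k$ of the $(T/4,M)$-schedule. It uploads $\vartheta_j$ and its batch average of $g^{(j)}(\vartheta_j;\cdot)$. Let $\hat g$ be the mean of these averages.
>    - *On-policy mode.* The server broadcasts $\hat g$ and $\bar\vartheta=\frac1N\sum_j\vartheta_j$. Agent $i$ sets $\theta_k^{(i)}=U^{\{i\}}(\bar\vartheta,\hat g)$.
>    - *Probing mode.* The server broadcasts $\hat g$ and the anchors. Agent $i$ sets $u_0=\vartheta_i$. For $l=1,\dots,J$, it runs as many probes as fit in piece $l$ of the $(T/(4M),J)$-schedule, each from a fresh uniformly random anchor to $u_{l-1}$. With $\bar Z_l$ their mean, it sets $u_l=U^{\{i\}}(u_{l-1},\hat g+\bar Z_l)$. Finally, $\theta_k^{(i)}=u_J$.
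> 3. Agent $i$ outputs $\hat\theta^{(i)}$, the projection of $\theta_M^{(i)}$ onto the ball with center $\theta_0^{(i)}$ and radius $B=eC_1H\sqrt{2\nu\ln(eN)}$.

Here $C_1$ is the absolute constant of Lemma 5. Each agent takes at most $T$ steps and stores one $d\times d$ matrix. The algorithm uses $T,\sigma,w,H$, but not $\Lambda$.

All messages in Algorithm 1 contain $2d$ numbers, except for the list of anchors. That list can be avoided by first replacing the anchors with their mean. This doubles the number of rounds and adds only $O(\Lambda/w)$ to (2) below.

## 5 Analysis

Assumptions 1–3 hold throughout. The symbols $C$ and $c$ denote positive absolute constants, and $C_0$ is a sufficiently large absolute constant.

### 5.1 Near Optimality under Heterogeneity

We first consider one policy for all agents. As in Mangold et al. (2025), this result assumes that the averaged equation has a solution in $\Theta$.

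**Theorem 1 (Common fixed point).** Suppose $\frac1N\sum_i\bar g^{(i)}$ has a zero $\theta_*\in\Theta$ and $T\ge C_0\sigma J^2$. Then $\max_i\|\theta_*-\theta_*^{(i)}\|\le\Lambda/w$, and the output $\hat\theta$ of $\mathrm{Solve}([N])$ satisfies
$$\mathbb E\|\hat\theta-\theta_*\|^2\le C\frac{\sigma H^2}{w^2NT}.$$

The procedure is on-policy. Its $J$ rounds do not depend on $w$, $\sigma$, or $\Lambda$.

### 5.2 Finite-Time Error and Linear Speedup

Our main result concerns the agents' own fixed points. Let
$$D_k=\max_i\big(\mathbb E\|\theta_k^{(i)}-\theta_*^{(i)}\|^2\big)^{1/2}.$$

**Theorem 2 (One-round progress and final error).** Let $1\le M\le J$.

- In on-policy mode, assume $T\ge C_0\sigma J(J+w^{-2})$ and put $q=1/2$.
- In probing mode, assume $T\ge C_0\sigma MJ^4/w^2$ and put $q=306\sqrt{MJ^3\nu}$, which is then at most $1/2$.

With $\omega_k$ the weights of the $(T/4,M)$-schedule,
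$$D_k\le qD_{k-1}+C\frac\Lambda w+C\omega_kH\sqrt{\nu/N}.\tag{2}$$
Moreover, for every agent $i$,
$$\mathbb E\|\hat\theta^{(i)}-\theta_*^{(i)}\|^2\le C\frac{\sigma H^2}{w^2T}\Big(\frac1N+q^{2M}\Big)+\frac C{w^2}\min\Big\{\Lambda^2,\frac{\sigma H^2\ln(eN)}T\Big\}.\tag{3}$$
If $\Lambda$ is known, returning the appropriate one of $\theta_0^{(i)}$ and $\theta_M^{(i)}$ removes the factor $\ln(eN)$.

The next two statements follow by substitution.

**Corollary 2.1 (On-policy mode).** With $M=\lceil\log_4N\rceil$ rounds, the error is at most
$$\frac C{w^2}\Big(\frac{\sigma H^2}{NT}+\min\Big\{\Lambda^2,\frac{\sigma H^2\ln(eN)}T\Big\}\Big).\tag{4}$$

**Corollary 2.2 (Probing mode).** With one round, the error is at most (4) plus $C\sigma^2H^2J^3/(w^4T^2)$. In particular, one round achieves (4) when $N\le w^2T/(\sigma J^3)$.

**Convergence region.** The right side of (3) tends to zero as $T$ grows, at every level of heterogeneity. It never exceeds the single-agent rate $\sigma H^2/(w^2T)$ by more than a factor $O(\ln(eN))$.

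**Linear speedup.** The speedup in (4) is $N$-fold when $\Lambda^2\lesssim\sigma H^2/(NT)$, and it does not require $N\le T$. Up to logarithms, the horizon conditions say $T\gtrsim\sigma/w^2$. Below that horizon, (1) is no better than the squared diameter of $\Theta$.

### 5.3 Lower Bounds

The instances below have finite state and action spaces. They satisfy Assumptions 1–3 with $R=G=1$, $\gamma=1/2$, $\sigma=5$, and $w=1/(2d)$. The *risk* is $\mathbb E\|\hat\theta^{(1)}-\theta_*^{(1)}\|^2$.

**Theorem 3 (Lower bounds).** First let $d=1$ and allow any number of rounds.

**(a)** For every algorithm and $\epsilon\ge0$, some instance with $\epsilon_r=0$ and $\epsilon_p\le\epsilon$ has risk at least
$$c\Big(\frac1{NT}+\min\Big\{\epsilon^2,\frac1T\Big\}\Big).$$

**(b)** Suppose $\ln N\le T$ and the algorithm has risk at most $1/(N^{1/4}T)$ whenever the environments are identical. Then (a) holds with $\ln(eN)/T$ in place of $1/T$ inside the minimum.

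Now allow $M\ge1$ rounds and let $d=\lceil32\ln(4MNT)\rceil$.

**(c)** If $T\ge d^2$, every algorithm has, on some instance with identical environments, risk at least
$$\frac c{w^2T}\Big(\frac c{dM^2T}\Big)^M.$$

**(d)** If $N$ is even, every algorithm has, on some instance with a common fixed point $\theta_*$ as in Theorem 1,
$$\mathbb E\|\hat\theta^{(1)}-\theta_*\|^2\ge c\Big(\frac c{d^3M^2}\Big)^M.$$

Parts (a) and (b) show that (4) is optimal in $N$, $T$, and the heterogeneity, including its logarithm.

Part (c) determines the number of rounds. Let $N\asymp T^\alpha$ for a fixed non-integer $\alpha>0$, and allow problem constants polylogarithmic in $T$. For large $T$, exactly $\lceil\alpha\rceil$ rounds are necessary and sufficient for a linear speedup.

Part (d) shows that the rate of Theorem 1 requires $\Omega(\log(NT)/\log\log(NT))$ rounds. Thus the optimal rate for the common fixed point can cost many more rounds than the optimal rate for the agents' own.

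### 5.4 Proof Sketch: Error Decomposition

Assumption 3 keeps $\bar g^{(i)}$ close to an affine map. One preconditioned step therefore halves the error, apart from the error in the semi-gradient. Now write
$$\bar g^{(i)}(\theta)=\frac1N\sum_j\bar g^{(i)}(\vartheta_j)+\frac1N\sum_j\big(\bar g^{(i)}(\theta)-\bar g^{(i)}(\vartheta_j)\big).$$
The server estimates the first average to within $O(\Lambda+(NT)^{-1/2})$. Probes estimate the second to within $\widetilde O(T^{-1/2})$ times the distance from $\theta$ to the anchors. An agent can thus solve its nonlinear equation locally, and each round multiplies the previous error by $\widetilde O(T^{-1/2})$.

## 6 Conclusion

Heterogeneous agents can learn their own SARSA fixed points at the optimal rate with about $\log N/\log T$ rounds. The results concern a modified algorithm, and they retain the small Lipschitz constant of earlier work. We do not claim optimal dependence on $H$, $\sigma$, or $w$. The round lower bounds use a specially constructed operator on a large action set, so particular operators such as softmax may need fewer rounds. The exact round complexity of strictly on-policy methods remains open.

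## References

- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- L. Brown and M. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 1996.
- Y. Duan and K. Wang. Adaptive and robust multi-task learning. *Ann. Statist.*, 2023.
- B. Efron and C. Morris. Limiting the risk of Bayes and empirical Bayes estimators, Part II. *JASA*, 1972.
- B. Heidergott and F. Vázquez-Abad. Measure-valued differentiation for Markov chains. *J. Optim. Theory Appl.*, 2008.
- D. Huang, J. Niles-Weed, J. Tropp, and R. Ward. Matrix concentration for products. *Found. Comput. Math.*, 2022.
- R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
- M. Jordan, J. Lee, and Y. Yang. Communication-efficient distributed statistical inference. *JASA*, 2019.
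- S. Labbi, P. Mangold, and E. Moulines. Best of both worlds in federated LSA: Speedup when possible, personalization always. arXiv:2610.11555, 2026.
- R. Liu and A. Olshevsky. Distributed TD(0) with almost no communication. *IEEE Control Syst. Lett.*, 2023.
- S. Maity, F. Zhu, A. Mitra, and R. Heath. Variance-reduced Q-learning over static and time-varying networks. arXiv:2607.21876, 2026.
- P. Mangold, S. Samsonov, S. Labbi, I. Levin, R. Alami, A. Naumov, and E. Moulines. SCAFFLSA: Taming heterogeneity in federated linear stochastic approximation and TD learning. arXiv:2402.04114, 2024.
- P. Mangold, E. Berthier, and E. Moulines. Convergence guarantees for federated SARSA with local training and heterogeneous agents. arXiv:2512.17688, 2025.
- A. Mitrophanov. Sensitivity and convergence of uniformly ergodic Markov chains. *J. Appl. Probab.*, 2005.
- T. Perkins and D. Precup. A convergent form of approximate policy iteration. *NeurIPS*, 2002.
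- G. Pflug. *Optimization of Stochastic Models*. Kluwer, 1996.
- É. Ricard and Q. Xu. A noncommutative martingale convexity inequality. *Ann. Probab.*, 2016.
- S. Salgia and Y. Chi. The sample-communication complexity trade-off in federated Q-learning. *NeurIPS*, 2024.
- O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.
- C. Tao, Q. Zhang, and Y. Zhou. Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits. *FOCS*, 2019.
- H. Tian, I. Paschalidis, and A. Olshevsky. One-shot averaging for distributed TD(λ) under Markov sampling. *IEEE Control Syst. Lett.*, 2024.
- B. Woodworth, B. Bullins, O. Shamir, and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.
- C. Zhang and N. Azizan. Personalized collaborative learning with affinity-based variance reduction. arXiv:2510.16232, 2025.
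- C. Zhang, H. Wang, A. Mitra, and J. Anderson. Finite-time analysis of on-policy heterogeneous federated reinforcement learning. *ICLR*, 2024. arXiv:2401.15273.
- F. Zhu, A. Mitra, and R. Heath. Achieving tighter finite-time rates for heterogeneous federated stochastic approximation under Markovian sampling. arXiv:2504.11645, 2025.
- S. Zou, T. Xu, and Y. Liang. Finite-sample analysis for SARSA with linear function approximation. *NeurIPS*, 2019.

# Appendix

## A Organization and Notation

Appendix B gives the preliminary lemmas and Appendix C the key lemmas. Appendix D proves the upper bounds and Appendix E the lower bounds.

Write $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$ and $\varphi f=\int f\,d\varphi$. A superscript $I$ on $\bar g$ or $\bar A$ denotes the mean over $i\in I$. Constants $C$ do not depend on $C_0$. We use the elementary bounds
$$\sigma\ge3,\quad w\le1,\quad G\le H,\quad J\ge2,\quad h\le3\sigma J,\quad (NT)^{-1/2}\le w\sqrt{\nu/N}.\tag{5}$$

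For large $C_0$, the horizon conditions ensure that every batch and every scheduled piece has at least $2h$ steps. In particular, $n_l\ge n/(6\omega_l^2)$ in each $(n,k)$-schedule.

Since $\omega_l\le k+1-l$ and $\sum_{j\ge0}(j+1)(2/3)^j=9$, for $0\le q\le2/3$ and $b\ge0$ we have
$$x_l\le qx_{l-1}+b\,\omega_l\ \ (1\le l\le k)\quad\Longrightarrow\quad x_k\le q^kx_0+9b.\tag{6}$$
Additive constants can be included in $b$, because $\omega_l\ge1$.

We use one published moment inequality (Ricard and Xu, 2016; see also Huang et al., 2022). For martingale differences $X_k$ in a Euclidean space and $p\ge2$,
$$\Big\|\sum_kX_k\Big\|_{L^p}^2\le(p-1)\sum_k\|X_k\|_{L^p}^2.\tag{7}$$

## B Preliminary Lemmas

The perturbation bounds in the first lemma are known (Mitrophanov, 2005; Zhang et al., 2024). We include the short proof.

**Lemma 1 (Mixing and steady distributions).** Fix $P=P_\theta^{(i)}$, with stationary law $\eta$, and let $\kappa_t=\frac12\sup_{s,s'}\|P^t(s,\cdot)-P^t(s',\cdot)\|_{\rm TV}$. Then
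$$\sum_{t\ge0}\kappa_t\le\sigma-2,\qquad \kappa_\tau\le\frac1{NT},\qquad \|P^t(s,\cdot)-\eta\|_{\rm TV}\le2\kappa_t.$$
Moreover,
$$\|\varphi_\theta^{(i)}-\varphi_{\theta'}^{(i)}\|_{\rm TV}\le\sigma L\|\theta-\theta'\|,\qquad \|\varphi_\theta^{(i)}-\varphi_\theta^{(j)}\|_{\rm TV}\le\sigma\epsilon_p.$$

*Proof.* The Dobrushin coefficient $\kappa_t$ is the norm of $P^t$ on signed measures of mass zero. This gives the third bound and shows that $\kappa_t$ is nonincreasing and submultiplicative. Assumption 1 gives $\kappa_t\le\min\{1,m\rho^t\}$, and hence the first bound. Thus $(t+1)\kappa_t\le\sigma$, so $\kappa_{\lfloor2\sigma\rfloor}\le1/2$ and $\kappa_\tau\le2^{-J}$.

If $P'$ has stationary law $\eta'$, telescoping gives $\eta-\eta'=\sum_{t\ge0}\eta'(P-P')P^t$. Therefore
$$\|\eta-\eta'\|_{\rm TV}\le(\sigma-2)\sup_s\|P(s,\cdot)-P'(s,\cdot)\|_{\rm TV}.$$
An observation is generated from its first state by two policy draws and one transition. Changing the policy adds at most $2L\|\theta-\theta'\|$ to the distance, and changing the kernel adds at most $\epsilon_p$. ∎

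**Lemma 2 (Near linearity).** For every group $I$, all $\theta,\theta'\in\Theta$, and all $x$,
$$x^\top\bar A_0^Ix\le-\tfrac53w\|x\|^2,\qquad \|\bar g^I(\theta)-\bar g^I(\theta')-\bar A_0^I(\theta-\theta')\|\le\tfrac23w\|\theta-\theta'\|.$$
For any groups $I,I'$, we have $\|\bar g^I-\bar g^{I'}\|\le\Lambda$ on $\Theta$. Each $\bar g^I$ has at most one zero in $\Theta$, and zeros for different groups are at most $\Lambda/w$ apart.

*Proof.* Consider one agent. Lemma 1 gives $\|\bar A_{\theta'}-\bar A_0\|\le(1+\gamma)\sigma LG\le w/3$. Taking $\theta'=\theta_*^{(i)}$ proves the first inequality. Next,
$$\bar g(\theta)-\bar g(\theta')=\bar A_{\theta'}(\theta-\theta')+(\varphi_\theta-\varphi_{\theta'})g(\theta;\cdot).\tag{8}$$
The last term has norm at most $H\sigma L\|\theta-\theta'\|\le\frac w3\|\theta-\theta'\|$. This proves the second inequality. Both inequalities survive averaging over $I$.

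Lemma 1 also gives $\|\bar g^{(i)}-\bar g^{(j)}\|\le R\epsilon_r+H\sigma\epsilon_p=\Lambda$, which extends to groups by averaging. The first two inequalities imply $\|\bar g^I(\theta)-\bar g^I(\theta')\|\ge w\|\theta-\theta'\|$, and the claims about zeros follow. ∎

## C Key Lemmas

### C.1 Gradient Variance

**Lemma 3.** Let each $j\in I$ run a batch of length $n\in[2h,T]$ at $\theta_j\in\Theta$. Let $\hat f_j$ be the batch average of a Euclidean-valued function $f_j$ with $\|f_j\|\le b$. Suppose $\theta_j$ and $f_j$ are determined by the past. Conditionally on the past, for $p\ge2$,
$$\Big\|\frac1{|I|}\sum_{j\in I}\big(\hat f_j-\varphi_{\theta_j}^{(j)}f_j\big)\Big\|_{L^p}\le21b\sqrt{\frac{p\sigma}{|I|n}}.$$

*Proof.* For one agent, put $Y_u=f(O_u)-\varphi f$ and $S=\sum_{u=\tau}^{n-2}Y_u$. Let $\mathcal F_t$ be the history through state $s_t$.

We have $\|Y_u\|\le2b$, and $Y_u$ is $\mathcal F_{u+2}$-measurable. For $u\ge t$, Lemma 1 gives $\|\mathbb E[Y_u|\mathcal F_t]\|\le2b\kappa_{u-t}$. Hence, for $0\le t\le n$,
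$$\Big\|\mathbb E[S|\mathcal F_t]-\sum_{\tau\le u\le t-2}Y_u\Big\|\le2b+2b(\sigma-2)\le2b\sigma.$$

Sample the martingale $\mathbb E[S|\mathcal F_t]$ every $\lceil\sigma\rceil$ steps and at $t=n$. This writes $S-\mathbb ES$ as a sum of at most $2n/\sigma$ martingale differences. Each has norm at most $2b\lceil\sigma\rceil+4b\sigma\le7b\sigma$.

The agents' batches are conditionally independent, so their differences can be concatenated into one martingale. Apply (7) and divide by $|I|(n-1-\tau)\ge|I|n/2$. The centered part is at most $20b\sqrt{p\sigma/(|I|n)}$. The bias is at most $2b/(NT)\le b\sqrt{p\sigma/(|I|n)}$. ∎

### C.2 Descent Direction

In this subsection, assume $T\ge C_0\sigma J^2$ and that $\bar g^I$ has a zero $\theta_*^I\in\Theta$. Define the event
$$\mathcal E^I=\{\|\hat A^I-\bar A_0^I\|\le w/9\}.$$

**Lemma 4.** For every $p\ge2$, we have $\mathbb P((\mathcal E^I)^c)^{1/p}\le C\sqrt{p\nu/|I|}$. On $\mathcal E^I$, for any $\theta_1,\dots,\theta_n\in\Theta$ with mean $\bar\theta$ and any $v$,
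$$\|U^I(\bar\theta,v)-\theta_*^I\|\le\frac1{2n}\sum_j\|\theta_j-\theta_*^I\|+\frac1w\Big\|v-\frac1n\sum_j\bar g^I(\theta_j)\Big\|.$$

*Proof.* The rank-one matrix $A(O)$ has Frobenius norm at most $2$. Lemma 3 gives $\|\hat A^I-\bar A_0^I\|_{L^p}\le Cw\sqrt{p\nu/|I|}$. Markov's inequality proves the first claim.

Drop the superscript $I$. On $\mathcal E$, Lemma 2 gives $\|\hat A^{-1}\|\le9/(14w)$. Since $\bar g(\theta_*)=0$, it also gives
$$\|\theta_j-\hat A^{-1}\bar g(\theta_j)-\theta_*\|\le\frac9{14w}\Big(\frac w9+\frac{2w}3\Big)\|\theta_j-\theta_*\|=\frac12\|\theta_j-\theta_*\|.$$
Average over $j$, add the error in $v$, and use that $\Pi_\Theta$ is nonexpansive and fixes $\theta_*$. ∎

**Lemma 5.** There is an absolute constant $C_1$ such that, for every $p\ge2$,
$$\|\mathrm{Solve}(I)-\theta_*^I\|_{L^p}\le C_1H\sqrt{p\nu/|I|}.$$

*Proof.* Let $\theta_l$ be the $l$-th iterate and $x_l=\|\mathbf 1_{\mathcal E^I}(\theta_l-\theta_*^I)\|_{L^p}$. Lemmas 3 and 4 give
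$$x_l\le\tfrac12x_{l-1}+C\omega_lH\sqrt{p\nu/|I|}.$$
By (6), $x_J\le2G/(NT)+CH\sqrt{p\nu/|I|}$. Outside $\mathcal E^I$ the error is at most $2G$, which contributes at most $CG\sqrt{p\nu/|I|}$ by Lemma 4. Now use (5). ∎

### C.3 Probing

**Lemma 6.** Given any past, a probe by agent $i$ from $\vartheta\in\Theta$ to $\theta\in\Theta$ satisfies
$$\|Z\|\le2J\|\theta-\vartheta\|,\qquad \big\|\mathbb EZ-\big(\bar g^{(i)}(\theta)-\bar g^{(i)}(\vartheta)\big)\big\|\le\frac{8H}{NT}.$$

*Proof.* We have $|W|\le L\|\theta-\vartheta\|$ and $hLH\le Jw\le J$. Thus $\|Z\|\le(2+J)\|\theta-\vartheta\|$, which gives the first bound.

Drop the index $i$ and condition on the start of the second block. Let $\mathbb Q_t$ be the law of its last observation if the first $t$ actions follow $\pi_\vartheta$ and the others follow $\pi_\theta$.

The processes defining $\mathbb Q_t$ and $\mathbb Q_{t+1}$ differ only at action $t$, where their kernels differ by $\Delta$. Weighting the probe's action by $W$ integrates against exactly this signed measure. Therefore $\mathbb E[Wg(\theta;O')\mid t]=(\mathbb Q_t-\mathbb Q_{t+1})g(\theta;\cdot)$. Averaging over $t$ gives
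$$\mathbb E[hWg(\theta;O')]=(\mathbb Q_0-\mathbb Q_h)g(\theta;\cdot).$$

The last observation of a block is $O_\tau$. By Lemma 1, $\mathbb Q_0$ is within $2/(NT)$ of $\varphi_\theta$. Both $\mathbb Q_h$ and the law of $O$ are within $2/(NT)$ of $\varphi_\vartheta$. Compare with (8) at $\theta'=\vartheta$, using $\|g\|\le H$ and $\|A(O)(\theta-\vartheta)\|\le2H$. Each block contributes a bias of at most $4H/(NT)$. ∎

## D Proofs of Theorems 1 and 2

Theorem 1 follows from Lemma 2 and from Lemma 5 with $I=[N]$ and $p=2$.

We turn to Theorem 2. Fix an agent $i$ and a round $k$. Write $\mathcal E=\mathcal E^{\{i\}}$ and $\delta=H\sqrt{\nu/N}$.

**Terms common to both modes.** Both horizon conditions imply $J\nu\le1/C_0$. Lemma 4 with $p=J$ then gives $\mathbb P(\mathcal E^c)\le2^{-J}\le1/(NT)$. So $\mathcal E^c$ contributes at most $2G/\sqrt{NT}\le2\delta$ to the $L^2$ error.

Put $\xi=\hat g-\frac1N\sum_j\bar g^{(i)}(\vartheta_j)$. Lemmas 2 and 3 give
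$$\frac{\|\xi\|_{L^2}}w\le\frac\Lambda w+C\omega_k\delta,\qquad \max_j\|\vartheta_j-\theta_*^{(i)}\|_{L^2}\le D_{k-1}+\frac\Lambda w.\tag{9}$$

**On-policy mode.** Apply Lemma 4 to the anchors:
$$\|\theta_k^{(i)}-\theta_*^{(i)}\|_{L^2}\le\frac12\Big(D_{k-1}+\frac\Lambda w\Big)+\frac{\|\xi\|_{L^2}}w+2\delta.$$
Together with (9), this proves (2).

**Probing mode.** Let $\omega_l'$ be the weights of the inner schedule, and put $x_l=\|\mathbf 1_{\mathcal E}(u_l-\theta_*^{(i)})\|_{L^2}$. Piece $l$ has $n_l\ge T/(24M\omega_l'^2)$ steps. The number of probes in it is therefore at least
$$\frac{n_l}{4h}\ge\frac T{288\,\sigma JM\omega_l'^2}.$$

Let $\chi_l$ be the average of these probes, each centered at its conditional mean given the history before its anchor is drawn. By Lemma 6,
$$\big\|\hat g+\bar Z_l-\bar g^{(i)}(u_{l-1})\big\|\le\|\xi\|+\|\chi_l\|+\frac{8H}{NT}.$$

The event $\mathcal E$, the anchors, and $u_{l-1}$ are determined before piece $l$. The centered probes are martingale differences with conditional second moments at most $\frac{4J^2}N\sum_j\|u_{l-1}-\vartheta_j\|^2$. Orthogonality and (9) give
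$$\frac{\|\mathbf 1_{\mathcal E}\chi_l\|_{L^2}}w\le\zeta\omega_l'\Big(x_{l-1}+D_{k-1}+\frac\Lambda w\Big),\qquad \zeta=34\sqrt{MJ^3\nu}.$$

The horizon condition ensures $\zeta\omega_l'\le\zeta\sqrt J\le1/6$. By Lemma 4 and (5),
$$x_l\le\frac23x_{l-1}+\zeta\omega_l'\Big(D_{k-1}+\frac\Lambda w\Big)+\frac{\|\xi\|_{L^2}}w+8\delta.$$
Also $(2/3)^Jx_0\le2G/\sqrt{NT}\le2\delta$. Hence (6) and (9) give
$$x_J\le9\zeta D_{k-1}+C\Lambda/w+C\omega_k\delta.$$
Adding the contribution of $\mathcal E^c$ proves (2), since $9\zeta=q$.

**Final error.** Lemma 5 gives $D_0\le CH\sqrt\nu$. Applying (6) to (2),
$$D_M^2\le CH^2\nu\big(q^{2M}+1/N\big)+C\Lambda^2/w^2.\tag{10}$$
If $\Lambda$ is known, return $\theta_M^{(i)}$ when $\Lambda^2/w^2\le H^2\nu$, and $\theta_0^{(i)}$ otherwise. This proves the last claim of the theorem.

For unknown $\Lambda$, let $X=\|\theta_0^{(i)}-\theta_*^{(i)}\|$. Lemma 5 and Markov's inequality with $p=2\ln(eN)$ give $\mathbb P(X>B)\le e^{-p}\le N^{-2}$.

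If $X\le B$, the projection ball contains $\theta_*^{(i)}$. The output error is then at most both $\|\theta_M^{(i)}-\theta_*^{(i)}\|$ and $2B$. If $X>B$, the output error is at most $B+X\le2X$. By Cauchy–Schwarz,
$$\mathbb E\|\hat\theta^{(i)}-\theta_*^{(i)}\|^2\le\min\{D_M^2,4B^2\}+4\|X\|_{L^4}^2\,\mathbb P(X>B)^{1/2}.$$
The last term is at most $CH^2\nu/N$ by Lemma 5. Substituting (10) proves (3). ∎

## E Proof of Theorem 3

### E.1 A Family of MDPs

The states are $(j,z,y)\in[d]\times\{\pm1\}^2$, and the initial state is fixed. The feature is $z\mathbf e_j$ and the reward is $(1+zy)/2$. Each action $a$ has a vector $f_a\in[-\frac12,\frac12]^d$, and
$$P_a\big(s,(j,z,y)\big)=\frac{1+yf_a(j)}{4d}.$$
Every transition law dominates half the uniform law. So Assumption 1 holds for every policy with $m=2$ and $\rho=1/2$, which gives $\sigma=5$.

Our policies do not depend on the state. Since $z$ is a fresh uniform sign at each step,
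$$\bar A_\theta=-\frac1d\,\mathrm{Id},\qquad \bar g(\theta)=\frac1d\Big(\frac12\sum_a\pi_\theta(a)f_a-\theta\Big).\tag{11}$$
Thus $w=1/(2d)$. With $R=G=1$ and $\gamma=1/2$, Assumption 3 reads $L\le1/(75d)$.

Changing $f_a$ from $0$ to a vector with entries $\pm\mu$ multiplies the likelihood of a transition under $a$ by $1+yf_a(j)$. Under $f_a=0$, this factor has conditional second moment $1+\mu^2$. If at most $n$ transitions can be affected, successive conditioning gives
$$\mathbb E_0\big[(d\mathbb P_1/d\mathbb P_0)^2\big]\le e^{n\mu^2}.\tag{12}$$
This holds for adaptively chosen actions.

### E.2 Parts (a) and (b)

Take $d=1$ and a single action. An agent with parameter $f$ has fixed point $f/2$, and $\epsilon_p$ is the largest difference between the agents' parameters.

Let $\mathcal R_0$ be the risk when all parameters are zero. Let $\mathcal R_1$ be the risk when agents $1,\dots,k$ have parameter $\mu\le1/2$ and the others have zero. By the triangle inequality, Cauchy–Schwarz, and (12),
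$$\frac\mu2\le\sqrt{\mathcal R_1}+\big|\mathbb E_1\hat\theta^{(1)}\big|\le\sqrt{\mathcal R_1}+\sqrt{e^{kT\mu^2}\mathcal R_0}.\tag{13}$$

For (a), first take $k=N$ and $\mu^2=1/(4NT)$. Then take $k=1$ and $\mu^2=\min\{\epsilon^2,1/(4T)\}$. In each case $\epsilon_p\le\epsilon$, and (13) gives $\max\{\mathcal R_0,\mathcal R_1\}\ge c\mu^2$. The larger of the two bounds is at least half their sum.

For (b), take $k=1$ and $\mu^2=\min\{\epsilon^2,\ln N/(4T)\}$. The last term in (13) is at most $T^{-1/2}$. If $\mu^2\ge16/T$, then $\mathcal R_1\ge\mu^2/16$. Otherwise (a) already gives a lower bound of $c\mu^2$. Combining this with (a) proves (b). ∎

### E.3 A Chain of Hidden Actions

Fix $0<\mu\le1/(4\sqrt d)$, and set
$$\beta=\frac1{1600\,dM},\qquad \delta_k=\frac\mu4\Big(\frac{\beta\mu}2\Big)^k.$$
The actions are an idle action and all words $u=(u_0,\dots,u_{k-1})$ of length $0\le k\le M$ with letters in $\{\pm1\}^d$. A word has center $c_u=\sum_{l<k}\delta_lu_l$.

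The policy $\pi_\theta$ gives probability $1/2$ to the empty word. A word $u$ of length $k\ge1$ receives
$$\pi_\theta(u)=\beta\delta_{k-1}\min\Big\{1,\Big(2-\frac{2\|\theta-c_u\|_\infty}{\delta_{k-1}}\Big)_+\Big\}.$$
The idle action receives the remaining mass.

Suppose two words of length $k$ first differ at letter $l$. Their centers are at $\ell_\infty$-distance at least
$$2\delta_l-2\sum_{l<l'<k}\delta_{l'}\ge2\delta_{k-1}.$$
So at most one word of each length has positive probability, and the remaining mass is nonnegative.

Each $\pi_\theta(u)$ is $2\beta$-Lipschitz in $\theta$. At most $2M$ nonempty words have positive probability at $\theta$ or $\theta'$. Including the idle action gives $L\le8M\beta=1/(200d)$, so Assumption 3 holds.

Draw $v_0,\dots,v_M$ independently and uniformly from $\{\pm1\}^d$. Write $v_{<k}=(v_0,\dots,v_{k-1})$. Set
$$f_{v_{<k}}=\mu v_k\quad(0\le k\le M),\qquad f_a=0\quad\text{for all other actions}.\tag{14}$$
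The policy improvement operator does not depend on $v$.

Let $\theta_v=\sum_{k=0}^M\delta_kv_k$, which has norm at most $2\delta_0\sqrt d\le1$. For $k\ge1$,
$$\|\theta_v-c_{v_{<k}}\|_\infty\le2\delta_k\le\delta_{k-1}/2.$$
Thus $\frac\mu2\pi_{\theta_v}(v_{<k})=\delta_k$ for every $0\le k\le M$. By (11), $\theta_v$ is the fixed point.

### E.4 Part (c)

Give every agent the environment (14) with $\mu=\frac14\sqrt{d/T}$. This is admissible because $T\ge d^2$. Condition on the algorithm's internal randomness. Call the output *accurate* if $\|\hat\theta^{(1)}-\theta_v\|^2<d\delta_M^2/4$.

**Truncation.** The rounds divide time into phases $0,\dots,M$. In the *truncated experiment*, words longer than $k$ have $f=0$ during phase $k$. Call an action *premature* if truncation changes its vector $f$. The real and truncated experiments can be coupled to agree until the first premature action. Hence
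$$\mathbb P_{\rm real}(\text{accurate})\le\mathbb P_{\rm trunc}(\text{some action is premature})+\mathbb P_{\rm trunc}(\text{accurate}).\tag{15}$$
From now on we work in the truncated experiment.

**One phase reveals little to one agent.** The law of the complete history before phase $k$ depends on $v$ only through $v_{<k}$. Condition on that history and on $v_{<k}$. The letters $v_k,\dots,v_M$ remain independent and uniform.

A given agent's trajectory in phase $k$ has at most $T$ transitions. Its law $\mathbb P_x$ depends only on $x=v_k$. Let $\mathbb P_0$ be this law with $x$ replaced by the zero vector. By (12), the likelihood ratio has second moment at most $e^{T\mu^2}=e^{d/16}$.

Let $\mathcal L\subseteq\{\pm1\}^d$ be any set determined by this trajectory and the conditioning, with $|\mathcal L|\le\alpha2^d$. Cauchy–Schwarz and Jensen's inequality give
$$\mathbb P(v_k\in\mathcal L)\le2^{-d}\sum_x\sqrt{e^{d/16}\,\mathbb P_0(x\in\mathcal L)}\le\sqrt{e^{d/16}\alpha}.\tag{16}$$

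**Premature actions.** There are none in phase $M$. A premature action in phase $k<M$ has $v_k$ as its letter of index $k$. Apply (16) to the set of such letters that the agent plays, with $\alpha=T2^{-d}$. The probability is at most $\sqrt T e^{-d/4}$. A union bound over agents and phases gives
$$MN\sqrt T e^{-d/4}\le1/4.$$

**Accuracy.** Consider the sign vector of $\hat\theta^{(1)}-c_{v_{<M}}$, with ties broken in a fixed way. Each coordinate where it differs from $v_M$ contributes at least $\delta_M^2$ to the squared error. Accuracy therefore places $v_M$ within Hamming distance $d/4$ of this vector.

By Hoeffding's inequality, this Hamming ball contains at most a fraction $e^{-d/8}$ of the cube. By (16), the probability of accuracy is at most $e^{-d/32}\le1/4$.

By (15), the real output is inaccurate with probability at least $1/2$. Averaging over the internal randomness and over $v$, some $v$ has risk at least
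$$\frac{d\delta_M^2}8=\frac{d\mu^2}{128}\Big(\frac{\beta^2\mu^2}4\Big)^M.\tag{17}$$
Substituting $\mu^2=d/(16T)$ and $w=1/(2d)$ proves (c). ∎

### E.5 Part (d)

Take $\mu=1/(4\sqrt d)$. Split the agents into two equal classes, called even and odd. An agent has $f_{v_{<k}}=2\mu v_k$ when $k$ has its parity, and $f_a=0$ for all other actions. Put agent 1 in the class whose parity differs from that of $M$.

For each agent, the map $\theta\mapsto\frac12\sum_a\pi_\theta(a)f_a$ is continuous and has norm at most $1/4$. Brouwer's theorem and (11) give Assumption 2. The averaged equation is that of (14), so $\theta_*=\theta_v$.

Use the same truncation, and consider an agent in phase $k$.

- If its parity differs from that of $k$, its trajectory through this phase is independent of $v_k$. A premature action must have $v_k$ as its letter of index $k$.
- If it has the parity of $k$, a premature action has length at least $k+2$. Its letter of index $k+1$ must then be $v_{k+1}$, which is independent of the trajectory through this phase.

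In either case the probability is at most $T2^{-d}$. So some action is premature with probability at most $MNT2^{-d}\le1/4$.

In the truncated experiment, agent 1's output is independent of $v_M$ given $v_{<M}$. It is therefore accurate with probability at most $e^{-d/8}\le1/4$. Inequality (15) again gives the bound (17). Substituting $\mu^2=1/(16d)$ proves (d). ∎
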